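\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\varepsilon}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\MM{\mathcal{M}}
\def\NN{\mathcal{N}}
\def\PP{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title[Metric geometry of concentrated privacy]{Metric geometry of concentrated privacy for nonlinear statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

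\begin{document}

\begin{abstract}
How accurately can a point be released when privacy is measured in one metric and error in another? We study this question for concentrated privacy, the guarantee provided by Gaussian noise. Suppose that the privacy metric is Euclidean, or merely threshold-embeds into Hilbert space, and that the error metric is an $L_p$ metric or has negative type. We prove that the optimal accuracy is given, up to logarithmic factors, by a quadratic version of the entropic scale of Boedihardjo, Strohmer and Vershynin. No linearity, convexity or relation between the two metrics is assumed, and the bounds are free of dimension. Thus, in this setting, packing lower bounds are nearly tight for every statistic, and polylogarithmically many adaptive Gaussian measurements are nearly optimal. When the two metrics coincide, we remove the logarithms for length spaces that embed into Hilbert space on average, such as convex subsets of $L_p$, $p\ge2$, and of Hadamard manifolds.
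\end{abstract}

\maketitle

\section{Introduction}

A private release of data involves two distances. One says which inputs must be hard to tell apart, and the other says how far the output is from the truth. Boedihardjo, Strohmer and Vershynin \cite{BSV} asked how the best achievable accuracy depends on the geometry of these two distances. They worked with pure metric privacy \cite{CABP}, and found the answer when the distances are equal and when the second is an ultrametric.

In high dimension, pure privacy is often too expensive. A vector in $\R^d$ with Euclidean sensitivity one can be released with error of order $\sqrt d$ using Gaussian noise, while pure privacy forces error of order $d$. The standard notion that accommodates Gaussian noise is concentrated differential privacy \cite{DR,BS}. We use its metric form \cite{LY}. Below, $D_\lambda$ is the R\'enyi divergence of order $\lambda$, and $D_1$ is the Kullback--Leibler divergence.

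\begin{definition}[Concentrated metric privacy]\label{def: privacy}
A randomized algorithm $\MM$ on a metric space $(Z,\rho_1)$ is \emph{$\a$-private} if
$$
D_\lambda\big(\MM(x)\,\|\,\MM(x')\big)\le\tfrac12\lambda\a^2\rho_1(x,x')^2
\quad\text{for all }x,x'\in Z,\ \lambda\ge1.
$$
\end{definition}

Error is measured in a second metric $\rho_2$ on $Z$, which we allow to vanish on distinct points. Estimating an arbitrary statistic $f$ with values in a normed space is the case $\rho_2(x,x')=\|f(x)-f(x')\|$.

\begin{definition}[Optimal accuracy]
For a bimetric space $(Z,\rho_1,\rho_2)$, let
$$
A_G(Z,\a)=\inf_\MM\sup_{x\in Z}\E\,\rho_2(\MM(x),x),
$$
where $\MM:Z\to Z$ ranges over the $\a$-private mechanisms.
\end{definition}

\begin{problem}\label{problem}
Which geometric quantity determines $A_G(Z,\a)$?
\end{problem}

\subsection{State of the art}

For linear statistics much is known. Hardt and Talwar \cite{HT} related pure privacy to convex geometry. Under approximate privacy, correlated Gaussian noise is nearly optimal for linear queries on large data sets \cite{NTZ,ENU}. For small data sets there are bounds in terms of Gaussian width and packing numbers \cite{KN,BBNS}. Packing lower bounds for concentrated privacy are due to Bun and Steinke \cite{BS}.

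For nonlinear statistics, the main general tool is the inverse sensitivity mechanism \cite{AD,AUZ}. It is nearly optimal in low dimension, but its guarantee deteriorates polynomially with the dimension. The results of \cite{BSV} are free of dimension. Their upper bounds come from the exponential mechanism and do not capture the gain offered by Gaussian noise.

If $\rho_1=\rho_2$ is Euclidean, one can add Gaussian noise to the input and apply the theory of minimax estimation \cite{Birge,Neykov}. This fails for two different metrics. For example, the norm $|x|$ can be released with constant error when $\a=1$, but estimating it from a noisy copy of $x\in\R^d$ incurs error of order $d^{1/4}$. On manifolds, R\'enyi private mechanisms based on heat diffusion are studied in \cite{CJMH}. We know of no earlier dimension-free answer to Problem~\ref{problem} for nonlinear statistics, even when both metrics are Euclidean.

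\subsection{Our contributions}

We write $B_1(x,r)$ for the closed $\rho_1$-ball, and $N_2(S,s)$ for the largest size of a subset of $S$ whose points are at $\rho_2$-distance greater than $s$ from each other. Subscripts are dropped when there is only one metric. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

The entropic scale of \cite{BSV} requires packing numbers to grow at most like $e^{\a r}$. We replace this by quadratic growth in the exponent.

\begin{definition}[Gaussian entropic scale]
$$
s_G(Z,\a)=\inf\Big\{s>0\;\Big|\;N_2(B_1(x,r),s)\le e^{\a^2r^2}\ \ \forall x\in Z,\ \forall r>0\Big\}.
$$
\end{definition}

This scale always bounds accuracy from below. In contrast to pure privacy, it can be far too small even when $\rho_1=\rho_2$ is a norm (Remark~\ref{rem: l1}). A matching upper bound needs the privacy metric to have some Hilbertian structure.

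Following \cite{Rabinovich,Naor}, we say that $(Z,\rho)$ has \emph{average distortion} $D\ge1$ if, for every finite $Z'\subset Z$ and every probability measure $\mu$ on $Z'$, there is a $1$-Lipschitz map $\Phi$ from $Z'$ to a Hilbert space such that
$$
\E|\Phi(X)-\Phi(X')|^2\ge D^{-2}\,\E\rho(X,X')^2\quad\text{for independent }X,X'\sim\mu.
$$

\begin{theorem}[Same metric]\label{thm: same}
Let $(Z,\rho)$ be a bounded length space with average distortion $D$. Then
$$
\tfrac1{20}\,s_G(Z,2\a)\le A_G(Z,\a)\le5D\,s_G\Big(Z,\frac{\a}{25\sqrt D}\Big).
$$
If $Z$ is moreover a convex subset of a normed space, then
$$
s_G(Z,\a)\lesssim A_G(Z,\a)\lesssim D^{3/2}s_G(Z,\a).
$$
\end{theorem}

Our main result allows two unrelated metrics. Call $\rho_1$ \emph{$K$-threshold Hilbertian}, $K\ge1$, if for every $R>0$ there is a $(K/R)$-Lipschitz map $\kappa_R$ into the unit sphere of a Hilbert space such that
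\begin{equation}\label{eq: threshold}
\ip{\kappa_R(x)}{\kappa_R(x')}\le\tfrac12\quad\text{whenever }\rho_1(x,x')>R.
\end{equation}
Every subset of a Hilbert space has this property with $K=\sqrt2$, because the kernel $\exp(-|x-x'|^2/R^2)$ is positive definite. Up to constants, this is the notion of threshold embedding of Ding, Lee and Peres \cite{DLP}, which also covers trees, planar graphs and doubling spaces.

Recall that $\rho_2$ has \emph{negative type} if $\sqrt{\rho_2}$ is induced by a map into Hilbert space. Ultrametrics and the $L_p$ metrics with $1\le p\le2$ have negative type.

\begin{theorem}[Two metrics]\label{thm: two}
Let $(Z,\rho_1,\rho_2)$ be a bounded bimetric space in which $\rho_1$ is $K$-threshold Hilbertian. Suppose that $\rho_2$ is induced by a map into $L_p$ with $2\le p<\infty$, or that $\rho_2$ has negative type, in which case set $p=2$. Let $\a>0$ and $s>s_G(Z,\a)$, and put
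$$
\Lambda=\ln\big(3+\a\diam_1(Z)+\diam_2(Z)/s\big).
$$
Then
$$
A_G(Z,\a/2)\gtrsim s_G(Z,\a)
\qquad\text{and}\qquad
A_G\big(Z,\,CK^2p\Lambda^{13}\a\big)\lesssim p\Lambda^4s.
$$
If $Z$ is finite, the upper bound is attained by post-processing $O(p\Lambda^2)$ adaptively chosen Gaussian mechanisms.
\end{theorem}

Taking $p=2+\ln d$ covers the maximum error of $d$ arbitrary real statistics. We have not optimized the exponents, but some logarithmic loss is unavoidable (Remark~\ref{rem: log}). The lower bounds use only the case $\lambda=1$ of Definition~\ref{def: privacy}, so both theorems also hold for Kullback--Leibler privacy and for R\'enyi privacy of any fixed order. We make no claims about running time.

Here is the idea behind Theorem~\ref{thm: two}, for a Euclidean statistic $f$. We keep a public set of candidates for the input, on which $f$ is nearly constant at $\rho_1$-distances up to $R$. Then $f$ has a proxy with Lipschitz constant about $1/R$, which can be measured with noise about $1/(\a R)$. Such a measurement distinguishes $e^{\a^2R^2}$ well-separated values, and this is all that a ball of radius $2R$ contains. So we expect to be able to double $R$.

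There are two obstacles. First, packing numbers only say that the image of a ball lies in a few small blobs. Each blob may have arbitrarily large dimension, and then Gaussian noise confuses it with the others. We \emph{thin} the blobs by proximal maps that depend on the input in a Lipschitz way (Lemma~\ref{lem: thinning}). Second, a naive induction multiplies the error by a constant at each doubling. We keep the proxies in local convex hulls of $f$ itself, so that the errors only add up.

\subsection{Examples}\label{s: examples intro}

\begin{enumerate}
\item (Theorem~\ref{thm: mean}): Consider data sets of $n$ bounded vectors under ordinary concentrated differential privacy. The optimal $L_p$ error of \emph{any function of the empirical mean} is its Gaussian entropic scale, up to logarithmic factors.
\item (Theorem~\ref{thm: pure}): The accuracy of \emph{any pure differentially private mechanism} for an $L_p$-valued statistic can be reproduced by Gaussian mechanisms. For constant privacy budgets, all losses are polylogarithmic.
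\item (Theorem~\ref{thm: hyperbolic}): If $Z$ is a ball of radius $R$ in $d$-dimensional \emph{hyperbolic space}, then
$$
A_G(Z,\a)\asymp\min\Big(\frac{\sqrt d}{\a}+\frac d{\a^2},\,R\Big).
$$
\end{enumerate}

\subsection{Some open problems}

Our results do not settle Problem~\ref{problem} for all bimetric spaces.
\begin{itemize}
\item[(i)] What replaces $s_G$ when $\rho_1$ is the Hamming metric?
\item[(ii)] Can the assumption on $\rho_2$ be dropped from Theorem~\ref{thm: two}?
\item[(iii)] Is bounded average distortion of $\rho_1$ enough in Theorem~\ref{thm: two}?
\end{itemize}

\subsection{Plan of the paper}

Section~\ref{s: background} collects standard tools. Section~\ref{s: lower} proves the lower bounds in both theorems and shows their limitations. The upper bounds of Theorems~\ref{thm: same} and \ref{thm: two} are proved in Sections~\ref{s: same} and \ref{s: two}, which are independent of each other. Section~\ref{s: examples} treats the examples.

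\section{Background}\label{s: background}

Throughout, $|\cdot|$ is the Euclidean norm, $\BB$ is its closed unit ball, and $G$ is a standard Gaussian vector.

\subsection{Private mechanisms}

The following is proved in \cite{BS}. The arguments there treat one pair of inputs at a time, so they apply to any metric.

\begin{fact}[Gaussian mechanisms]\label{fact: composition}
Suppose that round $i$ releases $\Phi_i(x)+\sigma_iG_i$, where the $G_i$ are independent and $\Phi_i$ is an $(\a_i\sigma_i)$-Lipschitz map that may depend on the earlier outputs. Then the whole transcript is $(\sum_i\a_i^2)^{1/2}$-private. Moreover, $\a$-privacy is preserved by post-processing and by mixtures.
\end{fact}

\begin{lemma}[Reduction to finite spaces]\label{lem: finite}
Let $Z$ be a subset of $(X,\rho_1)$, and suppose that $(Z,\rho_2)$ has a finite $s$-cover $\NN\subset Z$. Assume that every finite $X'\subset X$ carries an $\a$-private mechanism $X'\to Z$ with expected error at most $a$ on $X'\cap Z$. Then some $\a$-private mechanism $X\to Z$ has expected error at most $a+s$ on $Z$.
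\end{lemma}

\begin{proof}
Round the outputs to $\NN$. The maps from $X$ to the probability measures on $\NN$ form a compact space in the product topology. The privacy constraint for one pair and the accuracy constraint for one point are closed conditions, since $D_\lambda$ is lower semicontinuous. Any finitely many of them can be met, hence so can all.
\end{proof}

If $Z$ is $\rho_1$-bounded and $s>s_G(Z,\a)$, then a maximal $s$-separated subset is such a cover.

\subsection{Gaussian width}

For a bounded set $T\subset\R^m$, let $w(T)=\E\sup_{t\in T}\ip Gt$. We use Gaussian concentration and Sudakov's inequality in the following forms; see \cite{BLM,Vershynin}.

\begin{fact}\label{fact: width}
Let $T,T_1,\dots,T_N\subset r\BB$.
\begin{enumerate}[(a)]
\item With probability at least $1-\delta$, we have $\sup_{t\in T}\ip Gt\le w(T)+r\sqrt{2\ln(1/\delta)}$.
\item $w(\bigcup_iT_i)\le\max_iw(T_i)+r\sqrt{2\ln N}$.
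\item $T$ can be covered by at most $\exp(Cw(T)^2/\e^2)$ balls of radius $\e$.
\end{enumerate}
\end{fact}

\section{Lower bounds on accuracy}\label{s: lower}

The next result is the usual packing argument, as in \cite{BS,BSV}.

\begin{theorem}\label{thm: lower}
For every bimetric space, $A_G(Z,\a)\ge\frac1{20}s_G(Z,2\a)$.
\end{theorem}

\begin{proof}
Let $\MM$ be $\a$-private with expected error at most $a>0$. Let $x_1,\dots,x_N\in B_1(x,r)$, $N\ge2$, be at $\rho_2$-distances greater than $20a$, and let $X$ be uniform on these points. By Markov's inequality, $X$ can be recovered from $\MM(X)$ with probability at least $0.9$. Fano's inequality gives
$$
I(X;\MM(X))\ge0.9\ln N-0.33\ge\tfrac18\ln N.
$$
On the other hand, $I(X;\MM(X))\le\max_iD_1(\MM(x_i)\|\MM(x))\le\a^2r^2/2$. Thus $\ln N\le4\a^2r^2$, which means that $s_G(Z,2\a)\le20a$.
\end{proof}

\begin{remark}[An assumption on $\rho_1$ is needed]\label{rem: l1}
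Let $Z=[0,1]^d$, with both metrics given by the $\ell_1$ norm. For $r\ge s/2$, comparing volumes gives $N(B(x,r),s)\le(1+2r/s)^d\le e^{4dr^2/s^2}$. Hence $s_G(Z,1)\le2\sqrt d$. By Pinsker's inequality, the outputs of a $1$-private mechanism at adjacent vertices of the cube are within total variation distance $1/2$. At a uniformly random vertex, each coordinate therefore has expected error at least $1/4$. So $A_G(Z,1)\ge d/4$.
\end{remark}

\begin{remark}[A logarithm is needed]\label{rem: log}
Let $L\ge2$, $r_j^2=(4L)^j$, $N_j=\lceil e^{Lr_j^2}\rceil$ and $Z=\prod_{j=1}^J\{1,\dots,N_j\}$. Let $\rho_1(x,x')=r_j$, where $j$ is the last coordinate in which $x$ and $x'$ differ. This is an ultrametric, so it is Euclidean. Let $\rho_2$ be the Hamming metric.

If $r_j\le r<r_{j+1}$, then $N_2(B_1(x,r),1)\le\prod_{i<j}N_i\le e^{r^2}$. Hence $s_G(Z,1)\le1$. Now let $\a^2\le L/2$ and draw the input uniformly. Given the other coordinates, an $\a$-private output carries at most $\frac14\ln N_j$ nats about the $j$-th one. By Fano's inequality, that coordinate is wrong with probability at least $1/2$. So $A_G(Z,\a)\ge J/2$, while $\ln\diam_1(Z)\asymp J\ln L$. Thus, even after a polylogarithmic increase of the privacy parameter, Theorem~\ref{thm: two} must lose a factor of order $\Lambda/\ln\Lambda$ in accuracy.
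\end{remark}

\section{Upper bound on accuracy: same metric}\label{s: same}

Against a fixed prior, we repeatedly measure an embedding adapted to the current posterior. The resulting process resembles stochastic localization \cite{Eldan}. Embeddings adapted to a changing measure have also been used for nearest neighbor search \cite{ANNRW}.

\begin{lemma}[One measurement]\label{lem: information}
Let $X,X'$ be independent and identically distributed on a finite set. Suppose that $\tau|\Phi(x)-\Phi(x')|^2\le8$ for all $x,x'$. Then
$$
I\big(X;\sqrt\tau\,\Phi(X)+G\big)\ge\frac\tau{16}\,\E|\Phi(X)-\Phi(X')|^2.
$$
\end{lemma}

\begin{proof}
Let $\xi_x$ be the square root of the density of $\sqrt\tau\,\Phi(x)+G$, and let $\xi$ be the square root of the unconditional density. Since $D_1(P\|Q)\ge\|\sqrt P-\sqrt Q\|_{L_2}^2$, the mutual information is at least
$$
\E\|\xi_X-\xi\|_{L_2}^2\ge\tfrac12\E\|\xi_X-\xi_{X'}\|_{L_2}^2=\E\big(1-e^{-\tau|\Phi(X)-\Phi(X')|^2/8}\big).
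$$
Now use $1-e^{-u}\ge u/2$ for $u\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: same}]
Let $\beta=\a/(25\sqrt D)$ and $s>s_G(Z,\beta)$. Let $\NN$ be a maximal $s$-separated subset of $Z$. If $|\NN|=1$, a constant mechanism has error at most $s$, so assume that $|\NN|\ge2$.

\emph{Step 1: growth of the net.} Join two points of $\NN$ if they are within distance $3s$, and let $d$ be the graph distance. Cut a nearly shortest curve from $y$ to $y'$ into pieces of length at most $s$ and round the endpoints to $\NN$. This shows that $d(y,y')\le\rho(y,y')/s+1$.

Put $h=9\beta^2s^2$. Closed neighborhoods in the graph have at most $e^h$ points, and $e^h\ge2$ because the graph is connected. A $d$-ball of radius $k$ has at most $e^{hk}$ points, so
\begin{equation}\label{eq: kraft}
\sum_{y\in\NN}e^{-2h\,d(y,y')}\le\sum_{k\ge0}e^{-hk}\le2\quad\text{for every }y'\in\NN.
\end{equation}

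\emph{Step 2: the mechanism for a fixed prior.} Let $Z'\supset\NN$ be finite, let $X$ be a random point of $Z'$, and let $Y=Y(X)\in\NN$ be within distance $s$ of $X$. Put $T=\a^2/2$ and $\tau=T/n$, where $n$ is so large that $\tau\diam(Z)^2\le8$.

Given $W_1,\dots,W_k$, choose a $1$-Lipschitz map $\Phi_k:Z'\to\R^{|Z'|}$ that witnesses the average distortion for the posterior law of $X$. By compactness, this choice can be made measurably. Release $W_{k+1}=\sqrt\tau\,\Phi_k(X)+G_{k+1}$. By Fact~\ref{fact: composition}, the first $2n$ outputs are $\a$-private.

Let $X_k'$ be a sample from the posterior after $k$ rounds, and put
$$
m_k=\E\rho(X,X_k')^2,\qquad H_k=H(Y\mid W_1,\dots,W_k).
$$
We claim that $m_k\le16D^2s^2$ for some $k\le2n$. Suppose not.

\emph{Step 3: decay of entropy.} Conditionally on $W_1,\dots,W_k$, we have
$$
I(Y;W_{k+1})=I(X;W_{k+1})-I(X;W_{k+1}\mid Y).
$$
The last term is at most $\tau s^2/2$, as one sees by comparing with the law of $\sqrt\tau\,\Phi_k(Y)+G$. So Lemma~\ref{lem: information} gives
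\begin{equation}\label{eq: decay}
H_k-H_{k+1}\ge\frac{\tau m_k}{16D^2}-\frac{\tau s^2}2\ge\frac{\tau m_k}{32D^2}\ge\frac{\tau s^2}2.
\end{equation}
Summing over $n\le k<2n$ yields $H_n\ge Ts^2/2$.

Next, let $Y_k'=Y(X_k')$. By data processing, \eqref{eq: kraft} and Gibbs' inequality,
$$
H_k\le H(Y\mid Y_k')\le2h\,\E d(Y,Y_k')+\ln2\le2h\Big(\frac{\sqrt{m_k}}s+3\Big)+h\le\frac{4h\sqrt{m_k}}s.
$$
Together with \eqref{eq: decay}, this shows that for $k<n$,
$$
\frac1{H_{k+1}}-\frac1{H_k}\ge\frac{H_k-H_{k+1}}{H_k^2}\ge\frac{\tau s^2}{512D^2h^2}.
$$
Hence $H_n\le512D^2h^2/(Ts^2)$. Comparing the two bounds on $H_n$ gives $T\le32Dh/s^2=288D\beta^2$. But $T=312.5D\beta^2$. This proves the claim.

\emph{Step 4: conclusion.} We have shown that for every prior on $Z'$, some $\a$-private mechanism $Z'\to Z'$ has average error at most $4Ds$. These mechanisms form a compact convex set. By the minimax theorem, one of them has expected error at most $4Ds$ at every point of $Z'$. Lemma~\ref{lem: finite} gives $A_G(Z,\a)\le5Ds$, and Theorem~\ref{thm: lower} gives the lower bound.

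If $Z$ is convex and $t\in(0,1]$, contracting toward $x$ shows that $N(B(x,r),s/t)\le N(B(x,tr),s)$, as in \cite{BSV}. Therefore $s_G(Z,t\a)\le s_G(Z,\a)/t$, which implies the last assertion.
\end{proof}

\section{Upper bound on accuracy: two metrics}\label{s: two}

Until Section~\ref{s: Lp} we work in the following setting. The space $(X,\rho)$ is finite and $K$-threshold Hilbertian. We are given a nonempty set $A_0\subset X$, a map $g:A_0\to\BB\subset\R^m$, and numbers $\beta>0$ and $\eta\in(0,1)$ with this property:
\begin{equation}\label{eq: hypothesis}
\begin{gathered}
\text{for all $a\in A_0$ and $r>0$, the set $g(A_0\cap B(a,r))$ is covered}\\
\text{by at most $e^{\beta^2r^2}$ balls of radius $\eta$ with centers in $\BB$.}
\end{gathered}
\end{equation}
Put $R_j=2^j/(2\beta)$, and fix an integer $J\ge1$ with $R_J\ge\diam(A_0)$.

\begin{proposition}[Euclidean statistics]\label{prop: core}
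For every $\delta\in(0,1)$ there is a mechanism on $X$, made of $J$ adaptive Gaussian mechanisms, that outputs a set $A\subset A_0$ with the following properties.
\begin{enumerate}[(i)]
\item Always $\diam g(A)\lesssim J^2\eta$.
\item If the input lies in $A_0$, then it lies in $A$ with probability at least $1-\delta$.
\item The mechanism is $\a$-private with $\a\lesssim K^2\beta J^{3/2}\eta^{-5}\sqrt{\ln(2J/\delta)}$.
\end{enumerate}
\end{proposition}

For $a\in A_0$, define the \emph{local hull}
$$
\mathcal C(a,r)=\conv g(A_0\cap B(a,r)).
$$
Given a scale $R$, write $u_x=\kappa_R(x)/\eta$. For a probability vector $\lambda$ on $X$, write $u_\lambda=\sum_a\lambda_au_a$. Taking the inner product with $\kappa_R(x)$ and using \eqref{eq: threshold}, we see that
\begin{equation}\label{eq: locality}
|u_x-u_\lambda|\ge\frac{\lambda(X\setminus B(x,R))}{2\eta}.
\end{equation}

\subsection{Local averaging}

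The first lemma is a local, approximate form of Kirszbraun's theorem. For related constructions by convex analysis, see \cite{ALM}.

\begin{lemma}[Averaging]\label{lem: averaging}
Let $A\subset X$ be nonempty, $\Psi:A\to\BB$ and $R>0$. There are a $K/(\eta R)$-Lipschitz map $\Phi:X\to\BB$ and a map $\Psi':A\to\BB$ such that for all $a\in A$,
$$
\Psi'(a)\in\conv\Psi(A\cap B(a,R))\quad\text{and}\quad|\Phi(a)-\Psi'(a)|\le4\eta.
$$
\end{lemma}

\begin{proof}
Project $(u_x,0)$ onto $\conv\{(u_b,\Psi(b)):b\in A\}$, and let $\Phi(x)$ be the second component of the projection. Projection onto a convex set is $1$-Lipschitz, which gives the Lipschitz bound.

For $x=a\in A$, write the projection as $(u_\lambda,\sum_b\lambda_b\Psi(b))$. It is within distance $|\Psi(a)|\le1$ of $(u_a,0)$. By \eqref{eq: locality}, $\lambda$ has mass at most $2\eta$ outside $B(a,R)$. Move this mass to $a$, and let $\Psi'(a)$ be the resulting average of $\Psi$.
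\end{proof}

\subsection{Thinning}

Call a smooth function $\psi:\R^m\to\R$ \emph{$k$-thin} if
$$
0\preceq\nabla^2\psi\preceq I\quad\text{and}\quad\Delta\psi\le k\quad\text{everywhere}.
$$
The gradient of such a function acts like a projection of rank $k$. Convex combinations of $k$-thin functions are $k$-thin.

\begin{lemma}[Thin gradients]\label{lem: thin width}
If $\psi$ is $k$-thin, then $w(\nabla\psi(z+t\BB))\le t\sqrt{2k}$ for all $z\in\R^m$ and $t>0$.
\end{lemma}

\begin{proof}
Let $b(v)=\psi(z+v)-\psi(z)-\ip{\nabla\psi(z)}v$. This function is convex and nonnegative, and $|\nabla b(v)|\le|v|$. For $|v|\le t$ and $\tau>0$, convexity gives
$$
\tau\ip G{\nabla b(v)}\le b(\tau G)-b(v)+\ip{\nabla b(v)}v\le b(\tau G)+t^2.
$$
By the heat equation, $\E b(\tau G)\le\tau^2k/2$. So the width is at most $\tau k/2+t^2/\tau$. Optimize over $\tau$.
\end{proof}

Put $k(R)=8\beta^2R^2/\eta^2$.

\begin{lemma}[Local models]\label{lem: models}
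For every $a\in A_0$ and $R>0$ there is a $k(R)$-thin function $\psi_a$, with gradient taking values in $\BB$, such that $h_a(z)=\frac12|z|^2-\psi_a(z)$ satisfies
$$
h_a\ge-\eta^2\ \text{ on }\R^m,\qquad h_a\le2\ \text{ on }\BB,\qquad h_a\le\eta^2/2\ \text{ on }\mathcal C(a,2R).
$$
Moreover, $|\nabla\psi_a(z)-z|\le2\eta$ for $z\in\mathcal C(a,2R)$.
\end{lemma}

\begin{proof}
Let $T\subset\BB$ be the convex hull of the centers given by \eqref{eq: hypothesis} for $r=2R$. Then $\mathcal C(a,2R)\subset T+\eta\BB$, and $w(T)\le w:=\sqrt8\,\beta R$ by Fact~\ref{fact: width}(b). The function
$$
\phi(z)=\max_{c\in T}\big(\ip zc-\tfrac12|c|^2\big)=\tfrac12|z|^2-\tfrac12\dist(z,T)^2
$$
is convex, and its gradient is the projection $P_T$. Set $\psi_a(z)=\E\phi(z+\sigma G)$ with $\sigma=\eta^2/w$. Then $0\preceq\nabla^2\psi_a\preceq I$ and $\nabla\psi_a(z)\in T$. Gaussian integration by parts gives
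$$
\Delta\psi_a(z)=\sigma^{-1}\E\ip G{P_T(z+\sigma G)}\le w/\sigma=k(R).
$$
Also $\phi\le\psi_a\le\phi+\sigma w=\phi+\eta^2$. Hence $-\eta^2\le h_a\le\frac12\dist(\cdot,T)^2$, which gives the three bounds.

Finally, any function $h$ with $1$-Lipschitz gradient satisfies
\begin{equation}\label{eq: descent}
|\nabla h(z)|^2\le2\big(h(z)-\inf h\big),
\end{equation}
as one sees by evaluating $h$ at $z-\nabla h(z)$. Apply this to $h_a$.
\end{proof}

The models $\psi_a$ come from arbitrary covers, so those of neighboring points may be unrelated. We combine them by penalizing with the worst nearby model.

\begin{lemma}[Thinning]\label{lem: thinning}
For every $R>0$ there is a map $\Pi_R:X\times\R^m\to\R^m$ with the following properties.
\begin{enumerate}[(i)]
\item $|\Pi_R(x,z)-\Pi_R(x',z')|\le|z-z'|+\dfrac K{\eta R}\,\rho(x,x')$.
\item $|\Pi_R(x,z)-z|\lesssim\eta$ if $x\in A_0$ and $z\in\mathcal C(x,R)$.
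\item Let $t>0$. Suppose that any two points $(x,z),(x',z')$ of a set $V\subset X\times\R^m$ satisfy $|z-z'|\le2t$ and $\frac K{\eta R}\rho(x,x')\le t$. Then $\Pi_R(V)$ can be covered by at most $e^{Ck(R)}$ sets of diameter at most $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a probability vector $\lambda$ on $A_0$, let $\psi_\lambda=\sum_a\lambda_a\psi_a$ and $h_\lambda=\sum_a\lambda_ah_a$. Both functions are convex. Define
$$
L_{x,z}(c,\lambda)=\tfrac12|c-z|^2+40\,h_\lambda(c)-\tfrac12|u_x-u_\lambda|^2.
$$
This is strongly convex in $c\in\R^m$ and concave in $\lambda$. So it has a saddle point $(c,\lambda)$, and $c$ is unique. Set $\Pi_R(x,z)=c$.

Let $(c',\lambda')$ be a saddle point for $(x',z')$. Put $v=c'-c$, and let
$$
e(y)=h_\lambda(c+y)-h_\lambda(c)-\ip{\nabla h_\lambda(c)}y\ge0.
$$
The optimality conditions at the two saddle points give
\begin{align*}
L_{x,z}(c',\lambda)-L_{x,z}(c,\lambda')&\ge\tfrac12|v|^2+40\,e(v)+\tfrac12|u_{\lambda'}-u_\lambda|^2,\\
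L_{x',z'}(c,\lambda')-L_{x',z'}(c',\lambda)&\ge\tfrac12|v|^2+\tfrac12|u_{\lambda'}-u_\lambda|^2.
\end{align*}
When the left sides are added, the terms involving $h$ cancel, and what remains is $\ip v{z'-z}+\ip{u_{\lambda'}-u_\lambda}{u_{x'}-u_x}$. Using $\ip ab\le|a|^2+\frac14|b|^2$ for the second term, we obtain
\begin{equation}\label{eq: key}
|v|^2+40\,e(v)\le\ip v{z'-z}+\tfrac14|u_{x'}-u_x|^2.
\end{equation}

(i) By \eqref{eq: key}, $|v|\le|z'-z|+\frac12|u_{x'}-u_x|$.

(ii) Let $Q(c)=\max_\lambda L_{x,z}(c,\lambda)$, which is minimized by $\Pi_R(x,z)$. Taking $\lambda$ to be the point mass at $x$ shows that $Q(c)\ge\frac12|c-z|^2-40\eta^2$ for all $c$. If $a\in A_0\cap B(x,R)$, then $z\in\mathcal C(a,2R)$, so $h_a(z)\le\eta^2/2$. For all other $a$ we have $h_a(z)\le2$. Writing $\gamma$ for the mass of $\lambda$ outside $B(x,R)$ and using \eqref{eq: locality}, we get
$$
Q(z)\le20\eta^2+\max_{\gamma\ge0}\Big(80\gamma-\frac{\gamma^2}{8\eta^2}\Big)\lesssim\eta^2.
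$$
Comparing the two bounds proves (ii).

(iii) Fix $(x,z)\in V$, and with it $c$, $\lambda$ and the function $e$. Let $(x',z')$ range over $V$. By (i), $|v|\le3t$. By \eqref{eq: key},
$$
40\,e(v)\le\tfrac14|z'-z|^2+\tfrac14|u_{x'}-u_x|^2\le\tfrac54t^2.
$$
So \eqref{eq: descent} gives $|\nabla e(v)|\le t/4$. But
$$
\nabla e(v)=v-\big(\nabla\psi_\lambda(c+v)-\nabla\psi_\lambda(c)\big).
$$
Thus $v$ is within $t/4$ of the fixed set $\nabla\psi_\lambda(c+3t\BB)-\nabla\psi_\lambda(c)$. By Lemma~\ref{lem: thin width}, this set has width at most $3t\sqrt{2k(R)}$. By Fact~\ref{fact: width}(c), it is covered by at most $e^{Ck(R)}$ balls of radius $t/4$. The concentric balls of radius $t/2$ cover all possible $v$.
\end{proof}

Each thinning halves the size of the blobs, but its dependence on $x$ creates new ones, of size proportional to $1/R$. We therefore thin at all larger scales in turn.

\begin{lemma}[Chaining]\label{lem: chaining}
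Let $0\le j<J$, and let $\Phi:X\to\R^m$ be $K/(\eta R_j)$-Lipschitz. There is a $2K/(\eta R_j)$-Lipschitz map $\Theta:X\to\BB$ with the following properties.
\begin{enumerate}[(i)]
\item $|\Theta(a)-z|\le|\Phi(a)-z|+CJ\eta$ for all $a\in A_0$ and $z\in\mathcal C(a,R_{j+1})$.
\item $w\big(\Theta(B(x,R_{j+1}))\big)\lesssim JK\beta R_j/\eta^2$ for all $x\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_*$ be the function from Lemma~\ref{lem: models} for $R=R_J$ and any $a\in A_0$. Its gradient moves each point of $\conv g(A_0)$ by at most $2\eta$. Define
$$
z_j=\Phi,\qquad z_i(x)=\Pi_{R_i}(x,z_{i-1}(x))\quad(j<i\le J),\qquad\Theta=\nabla\psi_*\circ z_J.
$$
By Lemma~\ref{lem: thinning}(i), the Lipschitz constant of $\Theta$ is at most $\sum_{i\ge j}K/(\eta R_i)\le2K/(\eta R_j)$.

(i) Each of the maps $\Pi_{R_i}(a,\cdot)$ and $\nabla\psi_*$ is $1$-Lipschitz and moves $z$ by $O(\eta)$. There are at most $J+1$ of them.

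(ii) Let $U=B(x,R_{j+1})$, so that $\diam(U)\le4R_j$. Put $t_i=4KR_j/(\eta R_i)$ and $k_i=k(R_i)$. Then $t_{i-1}=2t_i$ and
\begin{equation}\label{eq: balanced}
t_i\sqrt{k_i}\asymp K\beta R_j/\eta^2\quad\text{for every }i.
\end{equation}
We construct successively finer partitions $\PP_j,\dots,\PP_J$ of $U$ such that $\diam z_i(P)\le t_i$ for all $P\in\PP_i$. Take $\PP_j=\{U\}$. For $P\in\PP_{i-1}$, apply Lemma~\ref{lem: thinning}(iii) to $\{(y,z_{i-1}(y)):y\in P\}$, with $R=R_i$ and $t=t_i$. This splits $P$ into at most $e^{Ck_i}$ suitable parts. Since the $k_i$ grow geometrically, $\ln|\PP_i|\lesssim k_i$. By Lemma~\ref{lem: thinning}(i),
$$
\diam\Theta(P)\le t_i+t_{i+1}+\dots+t_J\le2t_i\quad\text{for }P\in\PP_i.
$$

Choose a representative of each part. Let $\pi_i(y)$ represent the part of $\PP_i$ containing $y$, with $\pi_j(y)=x$. For $y\in U$, write
$$
\Theta(y)-\Theta(x)=\sum_{i=j+1}^J\big[\Theta(\pi_i(y))-\Theta(\pi_{i-1}(y))\big]+\big[\Theta(y)-\Theta(\pi_J(y))\big].
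$$
The $i$-th term of the sum takes at most $|\PP_i|$ values, each of norm at most $2t_{i-1}$. The last term lies in one of $|\PP_J|$ sets of the form $\nabla\psi_*(z+t_J\BB)-\nabla\psi_*(z)\subset t_J\BB$. By Fact~\ref{fact: width}(b) and Lemma~\ref{lem: thin width},
$$
w(\Theta(U))\lesssim\sum_{i=j+1}^Jt_i\sqrt{k_i}.
$$
Now use \eqref{eq: balanced}.
\end{proof}

\subsection{The mechanism}

\begin{proof}[Proof of Proposition~\ref{prop: core}]
Let $\omega=C_0J\eta$, where $C_0$ is a large constant. We construct sets $A_0\supset A_1\supset\dots\supset A_J$ and maps $\Psi_j:A_j\to\BB$. The pair $(A_j,\Psi_j)$ is a function of the first $j$ outputs, and for all $a,a'\in A_j$:
\begin{enumerate}[(a)]
\item $\Psi_j(a)\in\mathcal C(a,R_j)$;
\item $|\Psi_j(a)-g(a)|\le j\omega$;
\item $|\Psi_j(a)-\Psi_j(a')|\le\omega$ whenever $\rho(a,a')\le R_j$.
\end{enumerate}
Start with $\Psi_0=g$. Property (c) holds by \eqref{eq: hypothesis}, because $e^{\beta^2R_0^2}<2$. If some $A_j$ is empty, stop and output it.

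\emph{One round.} Apply Lemma~\ref{lem: averaging} to $A_j$, $\Psi_j$ and $R_j$, obtaining $\Phi$ and $\Psi_{j+1}:=\Psi'$. The point $\Psi_{j+1}(a)$ is an average of values of $\Psi_j$ on $A_j\cap B(a,R_j)$. So it lies in $\mathcal C(a,2R_j)$ by (a), and within $\omega$ of $\Psi_j(a)$ by (c). This gives (a) and (b) for $j+1$.

Apply Lemma~\ref{lem: chaining} to $\Phi$, obtaining $\Theta$. Part (i) of that lemma, with $z=\Psi_{j+1}(a)$, gives
\begin{equation}\label{eq: close}
|\Theta(a)-\Psi_{j+1}(a)|\le4\eta+CJ\eta\quad\text{for }a\in A_j.
\end{equation}
This bound involves neither $\omega$ nor the error accumulated so far. On input $x$, release
$$
W=\Theta(x)+\sigma_jG,\qquad\text{where}\quad\frac1{\sigma_j}=C_1JK\beta R_j\,\eta^{-4}\sqrt{\ln(2J/\delta)}.
$$
Say that $a,a'\in A_j$ \emph{conflict} if $\rho(a,a')\le R_{j+1}$ and $|\Theta(a)-\Theta(a')|>\eta$. Let $A_{j+1}$ consist of those $a\in A_j$ for which
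$$
|W-\Theta(a)|<|W-\Theta(a')|\quad\text{for every $a'$ that conflicts with $a$}.
$$
No two points of $A_{j+1}$ conflict. By \eqref{eq: close}, property (c) holds for $j+1$ if $C_0$ is large enough.

\emph{Accuracy.} Output $A=A_J$. Since $R_J\ge\diam(A_0)$, properties (b) and (c) give $\diam g(A)\le(2J+1)\omega\lesssim J^2\eta$.

\emph{Survival of the input.} Suppose that $x\in A_j\setminus A_{j+1}$. Then some $a'\in B(x,R_{j+1})$ satisfies
$$
\ip G{\Theta(a')-\Theta(x)}\ge\frac{|\Theta(a')-\Theta(x)|^2}{2\sigma_j}>\frac{\eta^2}{2\sigma_j}.
$$
Condition on the earlier rounds. By Lemma~\ref{lem: chaining}(ii) and Fact~\ref{fact: width}(a), with probability at least $1-\delta/J$ the left side is at most
$$
CJK\beta R_j\eta^{-2}+2\sqrt{2\ln(J/\delta)}
$$
for all such $a'$. As $\beta R_j\ge1/2$, this is below $\eta^2/(2\sigma_j)$ when $C_1$ is large. A union bound over the rounds proves (ii).

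\emph{Privacy.} Whatever the earlier outputs are, $\Theta$ is $2K/(\eta R_j)$-Lipschitz on all of $X$. So each round has privacy parameter
$$
\frac{2K}{\eta R_j\sigma_j}=2C_1K^2\beta J\eta^{-5}\sqrt{\ln(2J/\delta)},
$$
and (iii) follows from Fact~\ref{fact: composition}.
\end{proof}

\subsection{From Euclidean error to $L_p$ error}\label{s: Lp}

We now shrink a confidence ball step by step, as in \cite{CoinPress}. On each ball we use the Mazur map $M(u)=|u|^{p/2}\sgn u$. Localized Mazur maps play a similar role in \cite{NR}.

\begin{lemma}[Mazur map]\label{lem: mazur}
Let $p\ge2$, and let $u,v$ lie in the unit ball of $L_p$. Then $\|Mu-Mv\|_2\le p\|u-v\|_p$. If $\|Mu-Mv\|_2\le1/8$, then $\|u-v/(8p)\|_p^p\le15/16$.
\end{lemma}

\begin{proof}
The first bound follows from H\"older's inequality and the pointwise estimate $|Mu-Mv|\le\frac p2\max(|u|,|v|)^{p/2-1}|u-v|$.

For the second, write $a=Mu$ and $b=Mv$. Since $|a|^{1-2/p}|b|^{2/p}$ lies between $|a|$ and $|b|$, checking the two cases $ab\ge0$ and $ab<0$ gives
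$$
|u|^{p-1}\sgn(u)\,v=\sgn(ab)\,|a|^{2-2/p}|b|^{2/p}\ge a^2-2|a||a-b|.
$$
So the integral of the left side is at least $\|u\|_p^p-1/4$. For $0\le t\le1/(8p)$, the second derivative of $t\mapsto\|u-tv\|_p^p$ is at most $p^2(1+t)^{p-2}\le2p^2$. By Taylor's formula,
$$
\Big\|u-\frac v{8p}\Big\|_p^p\le\|u\|_p^p-\frac18\Big(\|u\|_p^p-\frac14\Big)+\frac1{64}\le\frac{15}{16}.\qedhere
$$
\end{proof}

We prove the upper bound in a slightly stronger form, with privacy on an ambient space.

\begin{theorem}\label{thm: ambient}
In the setting of Theorem~\ref{thm: two}, suppose that $Z$ is a subset of a $K$-threshold Hilbertian space $(X,\rho_1)$. Then there is a $(CK^2p\Lambda^{13}\a)$-private mechanism $X\to Z$ with expected error $O(p\Lambda^4s)$ at every point of $Z$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem: finite}, we may assume that $X$ is finite. First let $\rho_2(x,x')=\|f(x)-f(x')\|_p$. Put $\beta=\a$, and choose $1\le J\lesssim\Lambda$ with $R_J\ge\diam_1(Z)$. Let $\eta=c/J^2$, where $c\le1/2$ is so small that the bound in Proposition~\ref{prop: core}(i) is at most $1/8$.

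Put $r_l=(15/16)^{l/p}\diam_2(Z)$, and let $N$ be the first index with $r_N\le ps/\eta$. Then $N\lesssim p\Lambda$. If $N=0$, a constant mechanism suffices. Otherwise put $\delta=s^2/(Nr_0^2)$.

We construct sets $Z=Z_0\supset\dots\supset Z_N$ such that $f(Z_l)$ lies in a ball of radius $r_l$, with center $y_l$ say. If some $Z_l$ is empty, we stop and output a fixed point of $Z$. For $l<N$, consider
$$
g(a)=M\big((f(a)-y_l)/r_l\big),\qquad a\in Z_l.
$$
This map takes values in the unit ball of a finite-dimensional subspace of $L_2$. A maximal $s$-separated subset of $Z_l\cap B_1(a,r)$ has at most $e^{\a^2r^2}$ points and is an $s$-cover. Since $ps/r_l<\eta$, Lemma~\ref{lem: mazur} shows that \eqref{eq: hypothesis} holds with $A_0=Z_l$. Let $Z_{l+1}$ be the output of Proposition~\ref{prop: core}. By Lemma~\ref{lem: mazur} again, $f(Z_{l+1})$ lies in the ball of radius $r_{l+1}$ centered at $y_l+(f(b)-y_l)/(8p)$, for any $b\in Z_{l+1}$.

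Output any point of $Z_N$. An input $x\in Z$ lies in $Z_N$ with probability at least $1-N\delta$. Hence
\begin{equation}\label{eq: second moment}
\E\,\rho_2(\MM(x),x)^2\le4r_N^2+N\delta r_0^2\lesssim p^2\Lambda^4s^2.
\end{equation}
The mechanism has $NJ\lesssim p\Lambda^2$ rounds. Since $\ln(2J/\delta)\lesssim p\Lambda$, its privacy parameter is at most
$$
C\sqrt N\,K^2\a J^{3/2}\eta^{-5}\sqrt{\ln(2J/\delta)}\lesssim K^2p\Lambda^{13}\a.
$$

If $\rho_2$ has negative type, apply the above with $p=2$ to the metric $\sqrt{\rho_2}$ and the scale $\sqrt s$. Then \eqref{eq: second moment} reads $\E\rho_2(\MM(x),x)\lesssim\Lambda^4s$.
\end{proof}

Theorem~\ref{thm: two} follows from Theorem~\ref{thm: lower} and from Theorem~\ref{thm: ambient} with $X=Z$.

\section{Examples}\label{s: examples}

A mechanism on data sets is $\frac12\e^2$-zero-concentrated differentially private (zCDP) exactly when it is $\e$-private for the Hamming metric \cite{BS}. That metric is not threshold Hilbertian with a uniform constant. Still, Theorem~\ref{thm: two} has consequences for it.

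\begin{theorem}[Functions of the mean]\label{thm: mean}
Let $Z\subset\frac12\BB\subset\R^d$, let $\rho_1$ be Euclidean, and let $\rho_2$ be as in Theorem~\ref{thm: two}. Let $0<\e\le1/3$. Consider $\frac12\e^2$-zCDP mechanisms $\BB^n\to Z$, and let $a_*$ be the optimal worst-case expected $\rho_2$-error in estimating the mean, over data sets whose mean lies in $Z$. Then $a_*\gtrsim s_G(Z,8\e n)$. Conversely, with $\a,s,\Lambda$ as in Theorem~\ref{thm: two},
$$
a_*\lesssim p\Lambda^4s\quad\text{whenever}\quad\e n\ge Cp\Lambda^{13}\a.
$$
\end{theorem}

\begin{proof}
The means of neighboring data sets differ by at most $2/n$. So the upper bound follows by applying the mechanism of Theorem~\ref{thm: ambient}, with $X=\BB$, to the mean.

For the lower bound, fix $x\in Z$ and $r>0$, and let $k=\min(n,\lceil2nr\rceil)$. Every $x'\in B_1(x,r)$ is the mean of $n-k$ copies of $x$ and $k$ copies of $x+\frac nk(x'-x)\in\BB$. This data set is within Hamming distance $k$ of $(x,\dots,x)$. For $a>a_*$, the proof of Theorem~\ref{thm: lower} gives $\ln N_2(B_1(x,r),20a)\le4\e^2k^2$. If $k=1$, the right side is below $\ln2$, so the packing number is $1$. Otherwise $k\le4nr$. Hence $s_G(Z,8\e n)\le20a$.
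\end{proof}

\begin{theorem}[Replacing pure mechanisms]\label{thm: pure}
Let $\mathcal U$ be finite, let $p\ge2$, and let $f:\mathcal U^n\to L_p$ be any statistic. Suppose that an $\e$-differentially private mechanism estimates $f$ with expected error at most $a>0$. Put $\Lambda=\ln(3+\e n+\diam f(\mathcal U^n)/a)$. Then $O(p\Lambda^2)$ adaptive Gaussian mechanisms, which together are $O(p^2\Lambda^{26}\e)$-zCDP, estimate $f$ with expected error $O(p\Lambda^4a)$.
\end{theorem}

\begin{proof}
Rounding the output to the range of $f$ at most doubles the error. By \cite[Theorem~3.1]{BSV}, the image of a Hamming ball of radius $r$ therefore has $17a$-packing number at most $e^{2\e r}$. Let $\rho_1$ be the square root of the Hamming metric. It is Euclidean, and $s_G(\mathcal U^n,\sqrt{2\e})\le17a$. Apply Theorem~\ref{thm: two} with $s=18a$, and note that neighboring data sets are at $\rho_1$-distance $1$.
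\end{proof}

Theorem~\ref{thm: same} applies to bounded convex subsets of $L_p$, $p\ge2$, where $D\lesssim p$ by \cite{Naor}. It also applies to bounded convex subsets of any Hadamard manifold, with $D=\sqrt2$. Indeed, let $b$ be the barycenter of $\mu$. The map $\Phi=\exp_b^{-1}$ is $1$-Lipschitz and has mean zero, so
$$
\E|\Phi(X)-\Phi(X')|^2=2\,\E\rho(X,b)^2\ge\tfrac12\E\rho(X,X')^2.
$$

\begin{theorem}[Hyperbolic space]\label{thm: hyperbolic}
Let $Z$ be a ball of radius $R$ in the hyperbolic space of dimension $d\ge2$ and curvature $-1$. Then
$$
A_G(Z,\a)\asymp s_G(Z,\a)\asymp\min\Big(\frac{\sqrt d}\a+\frac d{\a^2},\,R\Big).
$$
\end{theorem}

\begin{proof}
By Theorem~\ref{thm: same}, it suffices to compute $s_G$. A ball of radius $t$ has volume proportional to $V(t)=\int_0^t\sinh^{d-1}u\,du$. Since $u\le\sinh u\le ue^u$, for $r\ge s/2$ we have
$$
\ln N(B(x,r),s)\le\ln\frac{V(2r)}{V(s/2)}\le d\ln\frac{4r}s+2dr\le\Big(\frac{8d}{s^2}+\frac{4d}s\Big)r^2.
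$$
Together with $s_G\le2R$, this gives the upper bound.

Now let $o$ be the center of $Z$ and $r\le R$. Since $\sinh2u\ge2\sinh u$ and $\sinh(u+r/2)\ge e^{r/2}\sinh u$,
$$
\ln N(B(o,r),r/2)\ge\ln\frac{V(r)}{V(r/2)}\ge\max\Big(d\ln2,\frac{dr}4\Big).
$$
This exceeds $\a^2r^2$ when $r\le c(\sqrt d/\a+d/\a^2)$, and then $s_G(Z,\a)\ge r/2$.
\end{proof}

\end{document}
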